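\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\title{The Limits Of The Shifting Technique For The Simple Iteration On The Critical Transport Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the simple iteration for the nonsymmetric algebraic Riccati equation of transport theory in the critical case. Chiang and Lin made this iteration linearly convergent by shifting two eigenvalues while keeping the M-matrix structure. A modification of the same form can shift any number $m$ of eigenvalues at the same cost per step. We determine how much such shifts can gain as the size $n$ tends to infinity, for any convergent sequence of positive quadrature rules on $[0,1]$. If the M-matrix structure is kept, the best convergence factor tends to $1-1/\sqrt3$ for every fixed $m\geq2$, and even for $2\leq m=o(n)$ with the usual composite rules. If it is given up, the best factor for fixed $m$ and $n\to\infty$ is $\exp(-\pi\sqrt m+O(\log m))$. The main step is a lower bound on the spectral radius that needs no sign condition. The matching shifts have coefficients independent of $n$, and for large $m$ and $n$ the iteration converges at this rate from the zero matrix.
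\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}
Discretizing the angular variable in a half-space transport problem leads to the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,
\end{equation}
whose minimal nonnegative solution $X\in\mathbb{R}^{n\times n}$ is the one of physical interest~\cite{JuangLin}. We consider the critical case, in which
\[
A=\Gamma-eq^\top,\quad B=ee^\top,\quad C=qq^\top,\quad D=\Gamma-qe^\top,
\]
where
\[
e=[1,\ldots,1]^\top,\qquad q_i=\frac{c_i}{2\omega_i},\qquad
\Gamma={\rm diag}(\gamma_1,\ldots,\gamma_n),\qquad \gamma_i=\frac1{\omega_i}.
\]
The nodes $1>\omega_1>\cdots>\omega_n>0$ and the weights $c_i>0$, with $\sum_ic_i=1$, form a quadrature rule on $[0,1]$. Associated with~\eqref{NARE} is the matrix
\begin{equation}\label{Hmatrix}
H=\bb D&-C\\B&-A\eb=\bb\Gamma&\\&-\Gamma\eb-sr^\top,\qquad s=\bb q\\-e\eb,\quad r=\bb e\\q\eb .
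\end{equation}
It has a double zero eigenvalue, and $M=JH$, with $J={\rm diag}(I_n,-I_n)$, is a singular M-matrix.

Two families of iterations are used for~\eqref{NARE}. The first consists of Lu's \emph{simple iteration} (SI)~\cite{Lu} and its variants~\cite{BaiGaoLu,ElMoallem}, which need only a few products with a Cauchy matrix per step. In the critical case the SI and its block Jacobi and Gauss--Seidel variants converge sublinearly~\cite{GuoLin}. The second consists of Newton's method and the doubling algorithm, which have structured implementations with $O(n^2)$ operations per step~\cite{BIP,BMP}. Their quadratic convergence is lost in the critical case and is recovered by shifting a zero eigenvalue of $H$~\cite{BIP,GIM}.

Chiang and Lin~\cite{ChiangLin} applied shifts to the first family. They replace $H$ by
\begin{equation}\label{dshift}
H+\eta vr^\top+\xi su^\top,
\end{equation}
where $v$ and $u$ are right and left null vectors. For $\eta>0>\xi$ with $\eta-\xi\leq1/\omega_1$, they show that $M$ becomes a nonsingular M-matrix and that the SI converges linearly to $X$.

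The SI benefits from~\eqref{dshift} without losing its low cost because $r$ and $s$ are the vectors already present in~\eqref{Hmatrix}. This remains true when $\eta v$ and $\xi u$ are replaced by linear combinations of $m$ eigenvectors in total. We call the result an \emph{$m$-fold shift}; see Definition~\ref{def:shift}. Shifts of several eigenvalues were developed by Iannazzo and Poloni~\cite{IP} for the doubling algorithm, and by Bini and Meini~\cite{BiniMeini} for matrix Laurent series. At the far end, Mehrmann and Xu~\cite{MehrmannXu} express $X$ explicitly through all the eigenvalues of $H$. We know of no earlier work that determines what a given number of shifts can achieve for the SI.

Let $\rho_{n,m}$ be the infimum of the convergence factor of the SI over all $m$-fold shifts, and suppose that the quadrature rules converge to $\int_0^1$ as $n\to\infty$. Our main result is that, for $m\geq4$ and an absolute constant $\kappa$,
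\begin{equation}\label{main}
\kappa^{-1}m^{-4}\,\ee^{-\pi\sqrt m}\leq\liminf_{n\to\infty}\rho_{n,m}
\leq\limsup_{n\to\infty}\rho_{n,m}\leq\kappa\,m^{1/2}\,\ee^{-\pi\sqrt m}.
\end{equation}
Thus shifting alone can make the factor arbitrarily small, with a number of shifts that does not depend on $n$. Reaching a factor $\varepsilon$ on all sufficiently fine rules takes $(\pi^{-2}+o(1))\log^2(1/\varepsilon)$ shifts. We also show that this gain is incompatible with the M-matrix structure on which the theory in~\cite{ChiangLin} rests. Among the shifts that keep this structure, the best factor tends to $1-1/\sqrt3\approx0.423$ for every fixed $m\geq2$. For composite rules this stays true for $2\leq m=o(n)$.

Our starting point is the known fact that a shift multiplies a symbol by a rational function~\cite{BLM,BiniMeini}. A good shift then corresponds to a rational approximation of Chandrasekhar's $H$-function, in the spirit of synthetic acceleration for linear transport problems~\cite{AdamsLarsen}. The upper bound in~\eqref{main} uses multipoint Pad\'e approximants~\cite{GoncharLopez} and a lemma of Ganelius~\cite{Ganelius}. The lower bound does not follow from a lower bound for rational approximation. The eigenvalues of the iteration sample the approximation error only at the zeros of a function that itself depends on the shift, and the error could be large elsewhere. We deal with this through an auxiliary function whose residues at those zeros are the eigenvalues, up to sign and multiplicity. The last step is then an integral estimate of the kind used by Newman~\cite{Newman}.

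The paper is arranged as follows. Section~2 collects the tools and the spectral facts that we need. Section~3 introduces multiple shifts and treats those that keep the M-matrix structure. Section~4 proves the lower bound in~\eqref{main}. Section~5 constructs shifts that attain the upper bound and compares the different classes, and Section~6 concludes.

\section{Preliminaries}
In this section we quote two classical results and describe the spectrum of $H$, first for fixed $n$ and then in the limit. The letter $\kappa$ denotes a positive absolute constant whose value may change from one occurrence to the next. The phrase ``for large $n$'' allows a threshold that depends on $m$ and on the quadrature rules.

\subsection{Definitions and Theorems}
Inequalities and absolute values of matrices are understood entrywise, $\circ$ is the Hadamard product, and $\rho(\cdot)$ is the spectral radius. A real square matrix is a \emph{Z-matrix} if its off-diagonal entries are nonpositive. It is an \emph{M-matrix} if it equals $\mu I-N$ with $N\geq0$ and $\mu\geq\rho(N)$.

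The first result is a form of Descartes' rule of signs.

\begin{theorem}\label{thm:descartes}{\rm\cite[Part V, Problems 77 and 80]{PolyaSzego}}
Let $x_1,\ldots,x_n$ be real numbers, not all zero, with at most $\nu$ changes of sign. Then each of the functions $\sum_ix_i\ee^{-\gamma_it}$ and $\sum_ix_i(t+\gamma_i)^{-2}$ has at most $\nu$ zeros in $(0,\infty)$.
\end{theorem}

The second is Ganelius' lemma~\cite{Ganelius}. We use the version in~\cite[Theorem~2.6]{TOS} with exponent $1/2$, after inverting the variable and squaring.

\begin{theorem}\label{thm:ganelius}
For each $\ell\geq1$ there are positive numbers $y_1,\ldots,y_\ell$ such that
\[
\prod_{j=1}^\ell\Big(\frac{x-y_j}{x+y_j}\Big)^2\leq\kappa\,x\,\ee^{-\pi\sqrt{2\ell}}\qquad\mbox{for all }x\geq1.
\]
\end{theorem}

\subsection{Spectrum Analysis}
It is known~\cite{Guo2001,JuangLin} that the eigenvalues of $H$ are $\pm\lambda_1,\ldots,\pm\lambda_n$, where
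\begin{equation}\label{interlace}
0=\lambda_1<\gamma_1<\lambda_2<\gamma_2<\cdots<\lambda_n<\gamma_n,
\end{equation}
and that $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $D-CX$. Since $X^\top$ also solves~\eqref{NARE}, minimality gives $X=X^\top$. With $h=Xq+e>0$ we have, as in~\cite{Lu},
\begin{equation}\label{Xform}
X=T\circ(hh^\top),\qquad T=\Big(\frac1{\gamma_i+\gamma_j}\Big),\qquad D-CX=\Gamma-qh^\top .
\end{equation}
Put $p_i=c_ih_i/2$ and $\theta_n(t)=\det(\Gamma-qh^\top+tI)/\det(\Gamma+tI)$. Then
\begin{equation}\label{theta}
\theta_n(t)=\prod_{j=1}^n\frac{t+\lambda_j}{t+\gamma_j}
=1-\sum_{i=1}^n\frac{q_ih_i}{t+\gamma_i}
=1-\sum_{i=1}^n\frac{p_i}{1+\omega_it}
=t\sum_{i=1}^n\frac{p_i\omega_i}{1+\omega_it},
\end{equation}
where the last equality holds because $\theta_n(0)=0$ forces $\sum_ip_i=1$. The characteristic polynomial of~\eqref{Hmatrix} gives
\begin{equation}\label{factor}
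\theta_n(t)\theta_n(-t)=\Lambda_n(t):=1-\sum_{i=1}^n\frac{c_i}{1-\omega_i^2t^2}.
\end{equation}
Expanding at $t=0$, we find $\theta_n'(0)=\beta_n:=(\sum_ic_i\omega_i^2)^{1/2}$. The function $\theta_n$ increases on $[0,\infty)$, and
\begin{equation}\label{thetabounds}
h_i\theta_n(\gamma_i)=1,\qquad\theta_n(1)\geq\frac{\beta_n}2,\qquad
|\theta_n(t)|\leq\min\{1,|t|\}\quad(\re t\geq0).
\end{equation}
The first relation restates $h=Xq+e$, and the others can be read off from~\eqref{theta}. By~\eqref{interlace} we also have
\begin{equation}\label{recip}
\frac1{\theta_n(t)}=1+\frac1{\beta_nt}+\sum_{j=2}^n\frac{w_j}{t+\lambda_j},\qquad w_j>0.
\end{equation}

Since $\Lambda_n(\pm\lambda_j)=0$, a right eigenvector of $H$ for $\lambda_j$ and a left eigenvector for $-\lambda_j$ are
\[
v^{(j)}=\bb v_1^{(j)}\\v_2^{(j)}\eb=\bb(\Gamma-\lambda_jI)^{-1}q\\(\Gamma+\lambda_jI)^{-1}e\eb,
\qquad u^{(j)}=\bb v_2^{(j)}\\-v_1^{(j)}\eb .
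\]
By partial fractions, the $i$th entry of $Xv_1^{(j)}$ is $h_i(\theta_n(\gamma_i)-\theta_n(-\lambda_j))/(\gamma_i+\lambda_j)$. Hence
\begin{equation}\label{Xv}
Xv_1^{(j)}=v_2^{(j)} .
\end{equation}

\subsection{Fine Quadrature Rules}
All statements about $n\to\infty$ are made under the assumption
\begin{equation}\label{Q}
\sum_{i=1}^nc_i\psi(\omega_i)\to\int_0^1\psi(\omega)\,d\omega\qquad\mbox{for every }\psi\in C[0,1].\tag{Q}
\end{equation}
It implies that $\beta_n\to1/\sqrt3$. It also implies that the mesh width $d_n=\max_{0\leq i\leq n}(\omega_i-\omega_{i+1})$, where $\omega_0=1$ and $\omega_{n+1}=0$, tends to zero. So the $\gamma_i$, and by~\eqref{interlace} the $\lambda_j$, become dense in $[1,\infty)$. Off the real rays $|t|\geq1$ we have
\[
\Lambda_n(t)\to\Lambda(t)=1-\frac1{2t}\log\frac{1+t}{1-t},
\]
and the boundary values of this even function are
\begin{equation}\label{jump}
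\Lambda(x\pm\ii0)=1-\frac1{2x}\log\frac{x+1}{x-1}\mp\frac{\ii\pi}{2x},\qquad x>1.
\end{equation}
The next lemma is essentially classical: $1/\theta(1/\omega)$ is Chandrasekhar's $H$-function for conservative isotropic scattering~\cite{Chandra}. We include a proof that uses only~\eqref{Q}.

\begin{lemma}\label{lem:limit}
Assume~\eqref{Q}. The measures $p^{(n)}=\sum_ip_i\delta_{\omega_i}$ converge weakly to a probability measure $p$ on $[0,1]$ that has no mass at $0$ and does not depend on the rules. Hence $\theta_n(t)\to\theta(t):=1-\int(1+\omega t)^{-1}dp(\omega)$ locally uniformly off $(-\infty,-1]$, and $\theta(t)\theta(-t)=\Lambda(t)$. Moreover,
\begin{equation}\label{markov}
\frac1{\theta(t)}=1+\frac{\sqrt3}t+\int_1^\infty\frac{w(x)}{t+x}\,dx,\qquad0<w(x)\leq\frac\kappa x .
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ and $\lambda\geq0$ we have $\pi\log(t+\lambda)=\int_0^\infty\log(t^2y^2+\lambda^2)(1+y^2)^{-1}dy$. So~\eqref{theta} and~\eqref{factor} give
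\[
\log\theta_n(t)=\frac1\pi\int_0^\infty\frac{\log\Lambda_n(\ii ty)}{1+y^2}\,dy,
\qquad\mbox{where}\quad\frac{\beta_n^2y^2}{1+y^2}\leq\Lambda_n(\ii y)\leq1 .
\]
By dominated convergence, $\theta_n(t)$ has a limit $\theta(t)$ determined by $\Lambda$, and $\theta(t)\to1$ as $t\to+\infty$. A measure on $[0,1]$ is determined by the integrals of $(1+\omega t)^{-1}$ for $t>0$. Hence all weak limit points of $p^{(n)}$ coincide, and $p(\{0\})=1-\theta(+\infty)=0$.

The measures $\sum_{j\geq2}w_j(1+\lambda_j)^{-1}\delta_{\lambda_j}$ have mass at most $2/\beta_n$. A weak limit point on $[1,\infty]$ has no mass at infinity, because $\theta(+\infty)=1$. This gives~\eqref{markov} with a positive measure in place of $w(x)\,dx$. Now use $1/\theta(-t)=\theta(t)/\Lambda(t)$. The right side tends to $0$ as $t\uparrow1$, so there is no atom at $1$. On $(1,\infty)$, Stieltjes inversion and~\eqref{jump} give the density $w(x)=\theta(x)/(2x|\Lambda(x+\ii0)|^2)$. Finally, $|\Lambda(x+\ii0)|$ is bounded away from zero on $(1,\infty)$.
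\end{proof}

\section{Properties of the NARE with Multiple Shifts}
We now define the shifts and express the eigenvalues of the linearized iteration through two scalar functions. We then find the best shifts that keep the M-matrix structure.

\subsection{Multiple Shifts}
The following definition extends~\eqref{dshift}.

\begin{definition}\label{def:shift}
An \emph{$m$-fold shift} of $H$ is a matrix
\begin{equation}\label{Hbar}
\overline H=H+\overline vr^\top+s\overline u^\top-\tau\,\overline v\,\overline u^\top
=\bb\overline D&-\overline C\\\overline B&-\overline A\eb,\qquad
\overline v=\sum_{j\in\cI}\eta_jv^{(j)},\quad\overline u=\sum_{j\in\cJ}\xi_ju^{(j)},
\end{equation}
where $\cI,\cJ\subseteq\{1,\ldots,n\}$, $|\cI|+|\cJ|\leq m$, and $\eta_j$, $\xi_j$, $\tau$ are arbitrary real numbers.
\end{definition}

The shift~\eqref{dshift} has $\cI=\cJ=\{1\}$ and $\tau=0$. We allow other values of $\tau$ because $\tau=1$ keeps $\overline H$ diagonal plus rank one, as does the single shift of~\cite{BIP}. It is convenient to encode a shift by
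\[
R(t)=1+\sum_{j\in\cI}\frac{\eta_j}{t+\lambda_j},\quad
S(t)=1-\sum_{j\in\cJ}\frac{\xi_j}{t+\lambda_j},\quad
a=R(-\Gamma)q,\quad b=S(-\Gamma)q.
\]
With this notation,
\begin{equation}\label{Hlow}
\overline H=\bb\Gamma&\\&-\Gamma\eb-\bb a\\-R(\Gamma)e\eb\bb S(\Gamma)e\\b\eb^\top-(\tau-1)\,\overline v\,\overline u^\top .
\end{equation}
The shifted NARE is $Z\overline CZ-Z\overline D-\overline AZ+\overline B=0$. As in~\cite{ChiangLin}, the SI is obtained by solving for the term $\Gamma Z+Z\Gamma$. Writing $\overline v_1,\overline v_2$ and $\overline u_1,\overline u_2$ for the two halves of $\overline v$ and $\overline u$, it reads $Z_{k+1}=\mathcal F(Z_k)$, where
\begin{equation}\label{SI}
\mathcal F(Z)=T\circ\Big[\big(Za+R(\Gamma)e\big)\big(Z^\top b+S(\Gamma)e\big)^\top
+(\tau-1)(Z\overline v_1-\overline v_2)(Z^\top\overline u_2+\overline u_1)^\top\Big].
\end{equation}
The matrix in brackets has rank at most two, so the cost of a step does not depend on $m$.

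By~\eqref{Xv}, we have $X\overline v_1=\overline v_2$ and $X\overline u_2=-\overline u_1$, and therefore $Xa+R(\Gamma)e=Xb+S(\Gamma)e=h$. It follows that $\mathcal F(X)=X$ and that the derivative of $\mathcal F$ at $X$ is
\begin{equation}\label{L}
\cL(E)=T\circ(Eah^\top+hb^\top E).
\end{equation}
We call $\rho(\cL)$ the \emph{convergence factor} of the shift. When it is less than one, it is the worst R-linear factor among the sequences of iterates that converge to $X$~\cite[10.1.4]{Ortega}. We define
\[
\rho_{n,m}=\inf\{\rho(\cL):\ \overline H\mbox{ is an $m$-fold shift of }H\}.
\]

Comparing residues and values at infinity, we obtain
\begin{subequations}\label{fg}
\begin{eqnarray}
f(t)&:=&1-R(t)\theta_n(t)=\sum_{i=1}^n\frac{a_ih_i}{t+\gamma_i},\\
g(t)&:=&1-S(t)\theta_n(t)=\sum_{i=1}^n\frac{b_ih_i}{t+\gamma_i}.
\end{eqnarray}
\end{subequations}
The eigenvalues of $\overline H$ are those of $\overline D-\overline CX$ and of $-(\overline A-X\overline C)$. By~\eqref{Hlow} and~\eqref{fg},
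\begin{equation}\label{closed}
\begin{array}{ll}
\overline D-\overline CX=\Gamma-ah^\top,\quad&\det(\Gamma-ah^\top+tI)=R(t)\prod_j(t+\lambda_j),\\[3pt]
\overline A-X\overline C=\Gamma-hb^\top,&\det(\Gamma-hb^\top+tI)=S(t)\prod_j(t+\lambda_j).
\end{array}
\end{equation}
Thus only the eigenvalues $\lambda_j$ with $j\in\cI$ and $-\lambda_j$ with $j\in\cJ$ are moved. Each of these two groups can be sent to any positions that are symmetric about the real axis.

\begin{lemma}\label{lem:eig}
Let $\phi(t)=f(t)-g(-t)$. Then the following properties hold:
\begin{itemize}
\item[a.] If $z\in\mathbb C$ is a zero of $\phi$, then $f(z)=g(-z)$ is an eigenvalue of $\cL$.
\item[b.] $\rho(\cL)\leq\sup_{\re t\geq0}\max\{|f(t)|,|g(t)|\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $f(t)$ and $g(-t)$ have no common pole, so $\mu=f(z)=g(-z)$ is finite. There are nonzero vectors $x,y$ with
\[
hb^\top x=\mu(\Gamma-zI)x,\qquad ha^\top y=\mu(\Gamma+zI)y.
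\]
Indeed, take $x=(\Gamma-zI)^{-1}h$ unless $z=\gamma_i$. In that case $b_i=0$, and the $i$th unit vector will do. The vector $y$ is found in the same way. For $E=xy^\top$ we get $Eah^\top+hb^\top E=\mu(E\Gamma+\Gamma E)$, which proves (a).

For (b), let $\cL(E)=\mu E$ with $\mu\neq0$ and $E\neq0$. Then
\[
(\Gamma-\mu^{-1}hb^\top)E+E(\Gamma-\mu^{-1}ah^\top)=0.
\]
So an eigenvalue of the first coefficient and an eigenvalue of the second have sum zero. One of them is $-t$ with $\re t\geq0$, and the corresponding determinant gives $\mu=g(t)$ or $\mu=f(t)$.
\end{proof}

\subsection{Shifts That Keep the M-matrix Structure}
Let $\overline M=J\overline H$, and put $\Theta_\cI=\prod_{j\notin\cI}\lambda_j/\gamma_j$. A sign condition on $\overline M$ prevents each $\lambda_j$ from moving past $\gamma_j$. This leads to the following bound.

\begin{theorem}\label{thm:barrier}
Let $n\geq2$. The shifts~\eqref{Hbar} have the following properties:
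\begin{itemize}
\item[a.] If $\overline M$ is a Z-matrix, then $\rho(\cL)\geq1-\max\{\Theta_\cI,\Theta_\cJ\}$.
\item[b.] If $1\in\cI=\cJ$, then equality holds in {\rm(a)} for a shift for which $\overline M$ is a nonsingular M-matrix.
\item[c.] Assume~\eqref{Q}, and let $m_n\geq2$ satisfy $m_nd_n\to0$. The infimum of $\rho(\cL)$ over the $m_n$-fold shifts for which $\overline M$ is a Z-matrix tends to $1-1/\sqrt3$. The same is true with ``M-matrix'' in place of ``Z-matrix''.
\end{itemize}
\end{theorem}

\begin{proof}
If $\overline M$ is a Z-matrix, so are $\overline D-\overline CX$ and $\overline A-X\overline C$. By~\eqref{closed}, $a\geq0$ and $b\geq0$, so $\cL$ is a nonnegative operator. The matrix $\Gamma-ah^\top$ has the same characteristic polynomial as the symmetric matrix $\Gamma-zz^\top$ with $z_i=\sqrt{a_ih_i}$. Its eigenvalues therefore satisfy
\[
\nu_1\leq\gamma_1\leq\nu_2\leq\cdots\leq\nu_n\leq\gamma_n.
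\]
For $j\notin\cI$, the number $\lambda_j$ is one of them, and~\eqref{interlace} forces $\lambda_j=\nu_j$. Only $\nu_1$ can be negative, so
\[
1-f(0)=\prod_j\frac{\nu_j}{\gamma_j}\leq\Theta_\cI .
\]
Likewise $1-g(0)\leq\Theta_\cJ$. The positive matrix $E=\Gamma^{-1}hh^\top\Gamma^{-1}$ satisfies
\begin{equation}\label{CW}
\cL(E)=T\circ\big(f(0)E\Gamma+g(0)\Gamma E\big)\geq\min\{f(0),g(0)\}\,E.
\end{equation}
Part (a) follows from the Collatz--Wielandt inequality.

For (b), take $\tau=1$ and $R(t)=S(t)=\prod_{j\in\cI}(t+\gamma_j)/(t+\lambda_j)$. By~\eqref{interlace}, $R(\pm\gamma_i)\geq0$ for all $i$. So~\eqref{Hlow} shows that $\overline M$ is a positive diagonal matrix minus a nonnegative matrix of rank one. Such a matrix is a nonsingular M-matrix if its determinant is positive. Here~\eqref{closed} gives $\det(\Gamma-ah^\top)=\Theta_\cI\det\Gamma>0$, and $\det\overline M$ is the square of this number. Also, $\cL(E)=(1-\Theta_\cI)E$ in~\eqref{CW}. Since $E>0$, we conclude that $\rho(\cL)=1-\Theta_\cI$.

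For (c), note that $\Theta_{\{1\}}=\gamma_1\beta_n\to1/\sqrt3$. By (b), the stated limit is reached by a $2$-fold shift. For any $\cI$ with $|\cI|\leq m_n$,
\[
\Theta_\cI\leq\Theta_{\{1\}}\exp\Sigma,\qquad\Sigma=\sum_{j\in\cI,\ j\geq2}\log\frac{\gamma_j}{\lambda_j}.
\]
Fix $y>1$, and let $n$ be so large that $d_n\leq1/(2y)$. If $j\geq2$ and $\lambda_j<y$, then $\omega_{j-1}>1/y$ and $\omega_j>1/(2y)$, so $\log(\gamma_j/\lambda_j)\leq\log(\omega_{j-1}/\omega_j)\leq2yd_n$. If $\lambda_j\geq y$, then $\log(\gamma_j/\lambda_j)\leq2\log((\gamma_j+y)/(\lambda_j+y))$. Hence
\[
\Sigma\leq2y\,m_nd_n-2\log\theta_n(y).
\]
Let $n\to\infty$ and then $y\to\infty$. By Lemma~\ref{lem:limit}, $\Sigma\to0$ uniformly in $\cI$, and (c) follows from~(a).
\end{proof}

\section{A Lower Bound for the SI with Multiple Shifts}
We now drop all sign conditions, so that Perron--Frobenius theory is no longer available. The plan is to show that a small convergence factor makes $\phi$ small somewhere on most semicircles about the origin. On the other hand, $\phi$ can be that small only because of its nonreal zeros, and it has few of them. We begin by counting these zeros.

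\begin{lemma}\label{lem:pairs}
Consider an $m$-fold shift with $n>m$. The zeros and poles of $\phi$, counted with multiplicity, can be divided into \emph{pairs} and at most $4m+3$ \emph{exceptional points} so that the following properties hold:
\begin{itemize}
\item[a.] Each pair consists of a pole $\pm\gamma_i$ and a real zero of the same sign, whose modulus lies in $(\gamma_i,\gamma_{i'})$ for some $i'\leq i+m+1$. The intervals spanned by different pairs are disjoint.
\item[b.] At most $m$ zeros lie in the open upper half-plane.
\item[c.] An interval that contains $3m+2$ of the points $\gamma_i$, or $3m+2$ of the points $-\gamma_i$, contains a zero.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{fg},
\[
\phi(t)=\sum_i\frac{a_ih_i}{t+\gamma_i}+\sum_i\frac{b_ih_i}{t-\gamma_i}.
\]
The function $R$ has at most $|\cI|$ zeros and $|\cI|$ poles. So the sequence $a_i=q_iR(-\gamma_i)$ has at most $|\cI|$ zero terms and at most $2|\cI|$ changes of sign. The same holds for $b$ with $\cJ$ in place of $\cI$.

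Take two consecutive poles of $\phi$ on the same half-axis whose residues have the same sign. There is a zero between them, and we pair one such zero with the pole nearer to the origin. This gives (a). An interval as in (c) contains at least $2m+2$ consecutive poles on one half-axis, so it contains a zero.

If $\phi$ has $N$ poles, we have formed at least $N-2-2m$ pairs. Since $\phi(\infty)=0$, there are at most $N-1$ zeros. So at most $2m+2$ poles and $2m+1$ zeros remain. The nonreal zeros are among them and occur together with their conjugates, which gives (b).
\end{proof}

For the next four lemmas we assume~\eqref{Q}, fix
\begin{equation}\label{standing}
m\geq4,\qquad\ee^{-m}\leq\varepsilon\leq\tfrac14,
\end{equation}
and suppose that for infinitely many $n$ an $m$-fold shift with $\rho(\cL)\leq\varepsilon$ is given. We let $n$ run through these values. By Lemma~\ref{lem:eig},
\begin{equation}\label{small}
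|f(z)|=|g(-z)|\leq\varepsilon\qquad\mbox{whenever }\phi(z)=0.
\end{equation}
By Lemma~\ref{lem:pairs}(c), the real zeros of $\phi$ become dense in both rays $|x|\geq1$. This controls $f$ and $g$ on bounded parts of $[1,\infty)$.

\begin{lemma}\label{lem:real}
There is an absolute constant $\kappa_0\geq2$ such that, for each fixed $Y\geq1$ and all large $n$, the function $f$ has the following properties, and so does $g$:
\begin{itemize}
\item[a.] $|f(t)|+|tf'(t)|\leq\kappa_0^m$ if $\re t\geq0$ and $1\leq|t|\leq Y$.
\item[b.] $|f|\leq2\varepsilon$ on $[1,Y]$, and $\int_1^Y|f'(x)|\,dx\leq4(2m+1)\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $n$ we have $\theta_n(1)\geq1/4$, and for every $y\in[1,Y]$ we can choose zeros $x_0<\cdots<x_m$ of $\phi$ in $[y,2y]$ with $x_{i+1}-x_i\geq y/(2m)$. By~\eqref{small}, $|R(x_i)|\leq5$. Let $Q(t)=\prod_{j\in\cI}(t+\lambda_j)$. Since $QR$ is a polynomial of degree at most $m$,
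\[
R(t)=\sum_{i=0}^mR(x_i)\frac{Q(x_i)}{Q(t)}\prod_{j\neq i}\frac{t-x_j}{x_i-x_j}.
\]
Let $y/2\leq|t|\leq2y$ and $|\arg t|\leq2\pi/3$. Then $|t+\lambda|\geq(|t|+\lambda)/2$ for all $\lambda\geq0$. Hence $|Q(x_i)/Q(t)|\leq8^m$ and $|\theta_n(t)|\leq3$, and
\[
|R(t)|\leq5\cdot8^m\sum_{i=0}^m\frac{(8m)^m}{i!\,(m-i)!}\leq5\,(128\,\ee)^m .
\]
This region contains the disk of radius $y/2$ about any point of modulus $y$ in the closed right half-plane. Cauchy's estimate now gives (a).

By (a), $f$ has a Lipschitz constant on $[1,Y]$ that does not depend on $n$. So~\eqref{small} and the density of the zeros give $|f|\leq2\varepsilon$ there. By Theorem~\ref{thm:descartes}, $f'$ has at most $2m$ positive zeros, which bounds the variation. For $g$, use the negative zeros of $\phi$.
\end{proof}

So far we have used only the real zeros. To use all of them, write $\widetilde g(t)=g(-t)$ and define
\begin{equation}\label{Psi}
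\Psi=\phi\,\Big(\frac f\phi\Big)'=f'-f\,\frac{\phi'}\phi=\widetilde g\,'-\widetilde g\,\frac{\phi'}\phi .
\end{equation}
Let $\chi(z)=f(z)$ for $\re z\geq0$, and $\chi(z)=\widetilde g(z)$ for $\re z<0$. The function $f$ is analytic for $\re t>-1$, the function $\widetilde g$ is analytic for $\re t<1$, and $\Psi(\infty)=0$. The last two expressions in~\eqref{Psi} therefore give
\begin{equation}\label{PsiPF}
\Psi(t)=\sum_{{\rm poles}\ z\ {\rm of}\ \phi}\frac{\chi(z)}{t-z}-\sum_{{\rm zeros}\ z\ {\rm of}\ \phi}\frac{\chi(z)}{t-z},
\end{equation}
where zeros are repeated according to multiplicity. The numerators in the second sum are eigenvalues of $\cL$. No division by $\phi'(z)$ occurs, so multiple or clustered zeros do no harm.

Call a radius $y>0$ \emph{regular} if $|\log(y/|z|)|\geq1/(20m)$ for every nonzero exceptional point $z$. Then
\begin{equation}\label{irregular}
\int_{y\ {\rm not\ regular}}\frac{dy}y\leq\frac{4m+3}{10m}<1 .
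\end{equation}
If $|t|$ is regular, then $|t-z|\geq|t|/(21m)$ for every exceptional point $z$.

\begin{lemma}\label{lem:Psi}
For large $n$, we have $|\Psi(t)|\leq\kappa m^2\varepsilon/|\im t|$ whenever $t$ is nonreal, $|t|$ is regular and $|t|\leq1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $Y=6\kappa_0^m/\varepsilon^2$. Let $\Psi_0$ be the part of~\eqref{PsiPF} that comes from the exceptional points of modulus at most $Y$ and from the pairs whose pole has modulus at most $Y$. For large $n$ these pairs lie in $1\leq|x|\leq2Y$. Each of them contributes the increment of $x\mapsto\chi(x)/(t-x)$ over its interval, up to sign. The intervals are disjoint, so by Lemma~\ref{lem:real}(b) the pairs contribute at most
\[
\int_{1\leq|x|\leq2Y}\Big(\frac{|\chi'(x)|}{|t-x|}+\frac{|\chi(x)|}{|t-x|^2}\Big)dx\leq\frac{\kappa m\varepsilon}{|\im t|}.
\]
At the exceptional points in $\Psi_0$ we have $|\chi|\leq2\varepsilon$, by~\eqref{small} for zeros and by Lemma~\ref{lem:real}(b) for poles. This gives the first of the two bounds
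\begin{equation}\label{Psi0}
|\Psi_0(t)|\leq\frac{\kappa m^2\varepsilon}{|\im t|},\qquad
\Big|\frac{\phi'(t)}{\phi(t)}\Big|\leq\frac{\kappa m^2}{|\im t|}\qquad(|t|\mbox{ regular}).
\end{equation}
The second follows in the same way, with $\chi$ replaced by $1$ and with all zeros and poles included.

It remains to estimate $\Psi-\Psi_0$, which has no poles in $|t|\leq Y$. By~\eqref{irregular}, there is a regular $y_0\in[Y/3,Y]$. On the circle $|t|=y_0$, we obtain from~\eqref{Psi}, \eqref{Psi0} and Lemma~\ref{lem:real}(a) that $|\Psi-\Psi_0|\leq\kappa m^2\kappa_0^m/|\im t|$. On the same circle $|t^2-y_0^2|=2y_0|\im t|$. Applying the maximum principle to $(t^2-y_0^2)(\Psi-\Psi_0)$, we get
\[
|\Psi(t)-\Psi_0(t)|\leq\frac{\kappa m^2\kappa_0^m}{y_0}\leq\kappa m^2\varepsilon^2\qquad(|t|\leq y_0/2).
\]
Since $1/\varepsilon\leq y_0/2$, and $\varepsilon\leq1/|\im t|$ when $|t|\leq1/\varepsilon$, the lemma follows.
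\end{proof}

Let $\sigma_0=\varepsilon\kappa_0^{-m}$, and consider the arcs $\cA_y=\{y\ee^{\ii\sigma}:\sigma_0\leq\sigma\leq\pi-\sigma_0\}$. At the right end of such an arc $f$ is small, and at the left end $f-\phi$ is small. If $\phi$ were large on the whole arc, then $f/\phi$ would pass from near $0$ to near $1$. Lemma~\ref{lem:Psi} prevents this.

\begin{lemma}\label{lem:arc}
For large $n$ and every regular $y\in[1,1/\varepsilon]$, we have $\min_{\cA_y}|\phi|\leq\kappa m^3\varepsilon$.
\end{lemma}

\begin{proof}
Let $t_+$ and $t_-$ be the right and left ends of $\cA_y$. Lemma~\ref{lem:real} gives $|f(t_+)|\leq3\varepsilon$ and $|\widetilde g(t_-)|\leq3\varepsilon$. Since $y$ is regular, $\phi$ has no zeros on $\cA_y$. Integrating $(f/\phi)'=\Psi/\phi$ from $t_+$ to $t_-$ and using $f/\phi=1+\widetilde g/\phi$, we find
\[
1=\frac{f(t_+)}{\phi(t_+)}-\frac{\widetilde g(t_-)}{\phi(t_-)}+\int_{\cA_y}\frac{\Psi(t)}{\phi(t)}\,dt .
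\]
Therefore
\[
\min_{\cA_y}|\phi|\leq6\varepsilon+\kappa m^2\varepsilon\int_{\sigma_0}^{\pi-\sigma_0}\frac{d\sigma}{\sin\sigma}.
\]
The integral is at most $2\log(2/\sigma_0)$, which is at most $\kappa m$ by~\eqref{standing}.
\end{proof}

Our next step is a bound in the opposite direction. It rests on the fact that the real rational functions $R$ and $S$ cannot cancel the imaginary part in~\eqref{jump}. Let
\[
\cB(t)=\prod_{\phi(z)=0,\ \im z>0}\frac{t-z}{t-\overline z}.
\]
By Lemma~\ref{lem:pairs}(b), this Blaschke product has at most $m$ factors.

\begin{lemma}\label{lem:outer}
For infinitely many $n$, we have $|\cB(t)|\leq\kappa|t|\,|\phi(t)|$ for all $t\in\cA_y$ and all $y\in[m,1/\varepsilon]$.
\end{lemma}

\begin{proof}
We first pass to a limit. Write $R=P/Q$, now with $Q(t)=\prod_{j\in\cI}(t+\lambda_j)/(1+\lambda_j)$. The coefficients of $Q$ are nonnegative with sum $1$. Those of $P$ are bounded, since $R$ is bounded on $[1,2]$ by Lemma~\ref{lem:real}. So along a subsequence, $R$ converges to a real rational function $R_*$, locally uniformly off $(-\infty,0]$. In the same way $S\to S_*$. In the upper half-plane,
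\[
\phi(t)\to\phi_*(t)=S_*(-t)\theta(-t)-R_*(t)\theta(t).
\]
By Lemma~\ref{lem:real}(b), $R_*\theta\geq1/2$ and $S_*\theta\geq1/2$ on $[1,\infty)$. For all but finitely many $x\geq2$, the boundary value of $S_*(-t)\theta(-t)$ at $x$ is a real multiple of $\Lambda(x+\ii0)$, and $|\Lambda(x+\ii0)|\leq2$. Measuring the distance from $R_*(x)\theta(x)$ to the line of these multiples, we get
\begin{equation}\label{boundary}
|\phi_*(x+\ii0)|\geq\frac12\cdot\frac{|\im\Lambda(x+\ii0)|}{|\Lambda(x+\ii0)|}\geq\frac1{4|x|}.
\end{equation}
Exchanging the two terms of $\phi_*$ gives the same bound for $x\leq-2$.

The function $\phi/\cB$ has no zeros in the upper half-plane. Up to a constant, it is a product of one factor $(t-z)/(t-z')$ for each pair, and at most $4m+3$ factors $(t-z)^{\pm1}$ with $\im z\leq0$. The argument of a factor of the first kind is, up to sign, the angle under which the interval of the pair is seen from $t$. These angles add up to at most $\pi$. Hence a continuous argument of $\phi/\cB$ varies by at most $(4m+5)\pi$ in the upper half-plane.

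Along a further subsequence, each factor of $\cB$ tends to a Blaschke factor or to a unimodular constant. Then $\phi/\cB$ converges locally uniformly away from finitely many points and, by the maximum principle, also near them. Its limit $\Phi$ has the same boundary modulus as $\phi_*$. By Hurwitz's theorem $\Phi$ has no zeros, and its argument also varies by at most $(4m+5)\pi$.

Let $U=\log|\Phi|$, and map the half-plane onto the unit disk with $\ii$ going to $0$. The function $\log\Phi-\log\Phi(\ii)$ has bounded imaginary part and vanishes at the center. So it belongs to $H^2$, and its real and imaginary parts have the same $L^2$ norm on the circle. Thus $U$ is the Poisson integral of its boundary values, and
\[
\frac1\pi\int_{\mathbb R}\frac{|U(x)-U(\ii)|^2}{1+x^2}\,dx\leq(4m+5)^2\pi^2 .
\]
In particular $\int_{-3}^3|U(x)-U(\ii)|\,dx\leq\kappa m$. Since $U\geq-\log12$ almost everywhere on $[2,3]$, we obtain $U(\ii)\geq-\kappa m$, and then $\int_{-2}^2\max\{-U(x),0\}\,dx\leq\kappa m$.

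The function $V(t)=U(t)+\log|4(t+\ii)|$ is also the Poisson integral of its boundary values. These are nonnegative almost everywhere outside $[-2,2]$ by~\eqref{boundary}, and at least $U$ inside. For $|t|\geq4$, the Poisson kernel is at most $1/|t|$ on $[-2,2]$. Hence $V(t)\geq-\kappa m/|t|$, and so $|\Phi(t)|\geq1/(\kappa|t|)$ for $|t|\geq m$. The arcs in the statement fill a compact subset of the open upper half-plane that does not depend on $n$. The lemma follows from uniform convergence on this set.
\end{proof}

Comparing Lemmas~\ref{lem:arc} and~\ref{lem:outer} gives the main result.

\begin{theorem}\label{thm:lower}
Assume~\eqref{Q}. There is an absolute constant $\kappa$ such that, for every $m\geq1$,
\[
\liminf_{n\to\infty}\rho_{n,m}\geq\kappa^{-1}m^{-4}\,\ee^{-\pi\sqrt m}.
\]
\end{theorem}

\begin{proof}
Let $m$ and $\varepsilon$ satisfy~\eqref{standing}, and suppose that $m$-fold shifts with $\rho(\cL)\leq\varepsilon$ exist for infinitely many $n$. Fix an $n$ for which Lemmas~\ref{lem:arc} and~\ref{lem:outer} both apply. There is an absolute constant $\kappa_1\geq1$ such that, for every regular $y\in[m,1/\varepsilon]$,
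\[
\prod_z\frac{\big|y-|z|\big|}{y+|z|}\leq\min_{\cA_y}|\cB|\leq\kappa_1m^3\varepsilon y,
\]
where $z$ runs over the zeros of $\cB$. The first inequality is the triangle inequality. Put $L=-\log(\kappa_1m^4\varepsilon)$ and $y=m\ee^x$. If $0\leq x\leq L$, then $y\in[m,1/\varepsilon]$, so
\[
\sum_z\log\frac{y+|z|}{\big|y-|z|\big|}\geq L-x\qquad\mbox{if $y$ is regular}.
\]
There are at most $m$ terms on the left. Each is nonnegative, and its integral over $x\in\mathbb R$ is
\[
2\int_0^1\log\frac{1+y}{1-y}\,\frac{dy}y=\frac{\pi^2}2 .
\]
By~\eqref{irregular}, the excluded values of $x$ have measure less than $1$. If $L>1$, integration therefore gives $m\pi^2/2\geq(L-1)^2/2$. In every case $L\leq1+\pi\sqrt m$, that is,
\[
\varepsilon\geq\varepsilon_m:=(\ee\kappa_1)^{-1}m^{-4}\ee^{-\pi\sqrt m}.
\]
There is an absolute $m_0$ such that $\varepsilon=\varepsilon_m/2$ satisfies~\eqref{standing} for all $m\geq m_0$. For this $\varepsilon$ our supposition is false, so $\liminf_n\rho_{n,m}\geq\varepsilon_m/2$. For $m<m_0$, use $\rho_{n,m}\geq\rho_{n,m_0}$ and enlarge $\kappa$.
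\end{proof}

Some condition relating $n$ to $m$ is necessary. For $m=2n$, formula~\eqref{recip} allows the choice $R=S=1/\theta_n$. Then $a=b=0$ and $\cL=0$, in agreement with the explicit solution of~\cite{MehrmannXu}.

\section{Shifts That Attain the Bound and Comparisons}
By Lemma~\ref{lem:eig}(b), a shift is fast if $R$ and $S$ approximate $1/\theta_n$ in the right half-plane. We first approximate the limit $1/\theta$ by a multipoint Pad\'e approximant, following the standard construction for Markov functions~\cite{GoncharLopez}.

\begin{lemma}\label{lem:pade}
Let $\ell\geq1$ and $\delta=\ee^{-\pi\sqrt{2\ell}}$. There are real numbers $\zeta_1,\ldots,\zeta_\ell$ and $1<x_1<\cdots<x_\ell$ such that
\[
f_*(t)=1-\theta(t)\Big(1+\frac{\sqrt3}t+\sum_{j=1}^\ell\frac{\zeta_j}{t+x_j}\Big)
\]
satisfies
\begin{equation}\label{fstar}
\sup_{\re t\geq0}|f_*(t)|\leq\kappa\sqrt\ell\,\delta,\qquad
\sup_{\sigma>0}\int_{\mathbb R}\frac{|f_*(\sigma+\ii y)|}{|\sigma+\ii y|}\,dy\leq\kappa\,\ell\,\delta .
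\end{equation}
\end{lemma}

\begin{proof}
Let $W(x)=\prod_{j=1}^\ell(x+y_j)$, with $y_j$ from Theorem~\ref{thm:ganelius}, and let $d\mu=w(x)W(x)^{-2}dx$ on $(1,\infty)$. By~\eqref{markov}, $\mu$ has finite moments up to order $2\ell-1$. So there is a real monic polynomial $\Pi$ of degree $\ell$ that is $\mu$-orthogonal to all polynomials of lower degree. Its zeros $x_1,\ldots,x_\ell$ are simple and lie in $(1,\infty)$.

Fix $t$ with $\re t\geq0$. By continuity we may assume that $t\neq0$ and $W(-t)\neq0$. Put $P_0(x)=\Pi(x)/\Pi(-t)$. By orthogonality, the number
\[
N=\int\frac{P_0(x)P(x)}{t+x}\,d\mu(x)
\]
is the same for all polynomials $P$ of degree at most $\ell$ with $P(-t)=1$. We make three choices of $P$.

The choice $P(x)=W(x)/W(-t)$ gives
\[
\int_1^\infty\frac{w(x)\,dx}{t+x}-W(-t)^2N
=\frac1{\Pi(-t)}\int_1^\infty\frac{\Pi(-t)W(x)-W(-t)\Pi(x)}{t+x}\,\frac{w(x)\,dx}{W(x)} .
\]
The first fraction in the last integral is a real polynomial of degree less than $\ell$ in each of $t$ and $x$. So the right side has the form $\sum_j\zeta_j/(t+x_j)$, which defines the $\zeta_j$. By~\eqref{markov}, $f_*(t)=\theta(t)W(-t)^2N$.

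Next take $P=P_0$. On $(1,\infty)$, the function $P_0^2$ has constant argument and $1/(t+x)$ stays in one quadrant. Hence $\int|P_0|^2|t+x|^{-1}d\mu\leq\sqrt2\,|N|$. The Cauchy--Schwarz inequality then gives $|N|\leq\sqrt2\int|P|^2|t+x|^{-1}d\mu$ for every admissible $P$.

Finally take $P(x)=W(-x)/W(t)$. Using $|W(-t)|\leq|W(t)|$, \eqref{thetabounds}, \eqref{markov} and Theorem~\ref{thm:ganelius}, we obtain
\[
|f_*(t)|\leq\sqrt2\,|\theta(t)|\int_1^\infty\frac{W(-x)^2}{W(x)^2}\,\frac{w(x)\,dx}{|t+x|}
\leq\kappa\min\{1,|t|\}\int_1^\infty\frac{\min\{1,\delta x\}}{x\,|t+x|}\,dx .
\]
Since $|t+x|\geq x$, this is at most $\kappa\delta(1+\log(1/\delta))$. On each line $\re t=\sigma>0$, the integral of $\min\{1,1/|t|\}/|t+x|$ is at most $\kappa(1+\log x)/x$. So the second quantity in~\eqref{fstar} is at most $\kappa\delta(1+\log(1/\delta))^2$.
\end{proof}

Given $m\geq4$, let $\ell=\lfloor m/2\rfloor-1$, and let $\lambda_{i_j}$ be an eigenvalue of $H$ nearest to $x_j$. Under~\eqref{Q} we have $\lambda_{i_j}\to x_j$. We use the $m$-fold shift given by
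\begin{equation}\label{goodshift}
R(t)=S(t)=1+\frac{\sqrt3}t+\sum_{j=1}^\ell\frac{\zeta_j}{t+\lambda_{i_j}},\qquad\tau=1 .
\end{equation}
The numbers $x_j$ and $\zeta_j$ depend only on $m$. Setting up this shift requires $\ell$ roots of the scalar equation $\Lambda_n(t)=0$, and no knowledge of $X$. The monotone convergence argument of~\cite{ChiangLin} does not apply to it, but the iteration can be treated as a contraction.

\begin{theorem}\label{thm:upper}
Assume~\eqref{Q}, and let $m\geq4$. There are absolute constants $\kappa$ and $\kappa_2$ such that, for large $n$, the shift~\eqref{goodshift} has the following properties:
\begin{itemize}
\item[a.] $\rho(\cL)\leq\kappa\,m^{1/2}\ee^{-\pi\sqrt m}$.
\item[b.] If $\varrho:=\kappa_2m^2\ee^{-\pi\sqrt m}<1$, then the SI with $Z_0=0$ satisfies $|Z_k-X|\leq\varrho^kX$ for all $k\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\psi$ is the Laplace transform of $G\in L^1(0,\infty)$, put $\|\psi\|=\|G\|_{L^1}$. This norm is submultiplicative, and $|\psi(t)|\leq\|\psi\|$ for $\re t\geq0$. We claim that $\|f-f_*\|\to0$ as $n\to\infty$. The functions $1-\theta_n(t)$ and $\theta_n(t)/t$ are the transforms of
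\[
x\mapsto\int\omega^{-1}\ee^{-x/\omega}\,dp^{(n)}(\omega)\qquad\mbox{and}\qquad x\mapsto\int\ee^{-x/\omega}\,dp^{(n)}(\omega).
\]
By Lemma~\ref{lem:limit}, both converge pointwise for $x>0$. The first is a probability density and so is its limit, because $p(\{0\})=0$. It therefore converges in $L^1$ by Scheff\'e's lemma. The second is dominated by $\ee^{-x}$. Also $1/(t+\lambda_{i_j})\to1/(t+x_j)$ in norm, and the claim follows. Since $2\ell\geq m-3$, we have $\delta\leq\kappa\ee^{-\pi\sqrt m}$. Part (a) now follows from~\eqref{fstar} and Lemma~\ref{lem:eig}(b).

We next bound $\|f\|$. Let $f$ and $f_*$ be the transforms of $F$ and $F_*$. The bounded continuous function $\int_0^xF_*$ has the transform $f_*(t)/t$. Fourier inversion on $\re t=\sigma$, with $\sigma\downarrow0$, and~\eqref{fstar} give $|\int_0^xF_*|\leq\kappa\ell\delta$ for all $x$. For large $n$, a bound of the same form holds for $F$. By Theorem~\ref{thm:descartes}, $F(x)=\sum_ia_ih_i\ee^{-\gamma_ix}$ has at most $2|\cI|\leq m$ positive zeros. Therefore
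\[
\|f\|\leq2(m+1)\sup_{x>0}\Big|\int_0^xF\Big|\leq\frac\varrho3
\]
for a suitable absolute constant $\kappa_2$.

Since $\tau=1$ and $R=S$, the iterates~\eqref{SI} from $Z_0=0$ are $Z_k=T\circ(z_kz_k^\top)$, where $z_{k+1}=Z_ka+R(\Gamma)e$. By~\eqref{thetabounds}, $R(\gamma_i)=h_i(1-f(\gamma_i))$. Induction then shows that the $i$th entry of $z_k$ is $h_i(1+\psi_k(\gamma_i))$, where
\[
\psi_1=-f,\qquad\psi_{k+1}=f\psi_k+(1+\psi_k)\,\mathcal K\psi_k,\qquad
(\mathcal K\psi)(t)=\sum_{j=1}^n\frac{a_jh_j\psi(\gamma_j)}{t+\gamma_j}.
\]
If $\psi$ is the transform of $G$, then $\mathcal K\psi$ is the transform of $x\mapsto\int_0^\infty F(x+y)G(y)\,dy$. So $\|\mathcal K\psi\|\leq\|f\|\,\|\psi\|$. As long as $\|\psi_k\|\leq1$, it follows that $\|\psi_{k+1}\|\leq\varrho\|\psi_k\|$. Hence $\|\psi_k\|\leq\varrho^k/3$ for all $k\geq1$ when $\varrho<1$. By~\eqref{Xform},
\[
|Z_k-X|\leq(2\|\psi_k\|+\|\psi_k\|^2)X\leq\varrho^kX .
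\]
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove~\eqref{main}. At the price of a smaller constant in the exponent, there is also an upper bound that holds for every $n$.

\begin{theorem}\label{thm:alln}
For every quadrature rule as in Section~1 and every $m\geq2$,
\[
\rho_{n,m}\leq8K_n\,2^{-\sqrt{m/8}},\qquad\mbox{where}\quad K_n=\beta_n^{-2}\sum_{i=1}^nc_i\omega_i^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lfloor\sqrt{m/2-1}\rfloor$. From each interval $[2^i,2^{i+1})$ with $0\leq i<\ell$, select $\ell$ of the $\lambda_j$, or all of them if there are fewer. Let $\cI=\cJ$ consist of their indices and the index $1$, so that $2|\cI|\leq m$. Put $G(t)=\prod_{j\in\cI\setminus\{1\}}(\lambda_j-t)/(\lambda_j+t)$ and
\[
R(t)=S(t)=\frac1{\theta_n(t)}-G(t)\sum_{j\notin\cI}\frac{w_jG(\lambda_j)}{t+\lambda_j}.
\]
Since $G(t)G(-t)=1$, the poles $-\lambda_j$ with $j\notin\cI$ cancel by~\eqref{recip}. So this defines an $m$-fold shift. By~\eqref{thetabounds} and Lemma~\ref{lem:eig}(b),
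\[
\rho(\cL)\leq\sum_{j\notin\cI}\frac{w_j|G(\lambda_j)|}{\lambda_j}.
\]
In this sum $|G(\lambda_j)|\leq3^{-\ell}$ if $\lambda_j<2^\ell$, and $|G(\lambda_j)|\leq1$ otherwise. By~\eqref{thetabounds} we also have $p_i\leq c_i/\beta_n$. So for $y\geq1$,
\[
\sum_{\lambda_j\geq y}\frac{w_j}{\lambda_j}\leq2\,\frac{1-\theta_n(y)}{\theta_n(y)}
\leq\frac4{\beta_n^2}\sum_{i=1}^n\frac{c_i}{1+\omega_iy}\leq\frac{2K_n}{\sqrt y}.
\]
Taking $y=1$ and $y=2^\ell$ gives $\rho(\cL)\leq2K_n(3^{-\ell}+2^{-\ell/2})$. The result follows because $\ell\geq\sqrt{m/2}-2$.
\end{proof}

\begin{example}
The rule used in~\cite{ChiangLin} applies the $4$-node Gauss--Legendre formula on $n/4$ equal subintervals. It satisfies~\eqref{Q}, with $\beta_n=1/\sqrt3$, $d_n\leq4/n$ and $K_n$ bounded. So Theorem~\ref{thm:barrier}(c) applies whenever $2\leq m=o(n)$, while Theorems~\ref{thm:lower} and~\ref{thm:alln} show that $-\log\sup_n\rho_{n,m}$ has exact order $\sqrt m$ as $m\to\infty$.

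Shifting on both sides is essential. If $\cJ=\emptyset$ and $m$ is fixed, then $g=1-\theta_n$, and by Lemma~\ref{lem:pairs}(c) the function $\phi$ has zeros that tend to $-1$. Lemma~\ref{lem:eig}(a) then gives $\liminf_n\rho(\cL)\geq1-\theta(1)$, where $1/\theta(1)\approx2.908$ is tabulated in~\cite{Chandra}. Table~\ref{tab} collects these results.
\end{example}

\begin{table}[h]
\begin{center}
\begin{tabular}{lll}
\hline
Shifts~\eqref{Hbar} allowed&Number of shifts&Best factor as $n\to\infty$\\
\hline
one-sided ($\cJ=\emptyset$)&any fixed $m$&at least $1-\theta(1)\approx0.656$\\
$\overline M$ an M-matrix&$2\leq m=o(n)$&$1-1/\sqrt3\approx0.423$\\
all&fixed $m\geq4$&$\exp(-\pi\sqrt m+O(\log m))$\\
\hline
\end{tabular}
\caption{Proved bounds on the convergence factor of the SI for the composite Gauss--Legendre rule.}\label{tab}
\end{center}
\end{table}

\section{Conclusion}
We have determined how far shifts of the form~\eqref{Hbar} can accelerate the SI for the critical transport equation on fine quadrature rules. Within the M-matrix structure, two shifts already reach the limiting factor $1-1/\sqrt3$, and any fixed number of further shifts gains nothing in the limit. Without that structure, $m$ shifts reach the factor $\ee^{-\pi\sqrt m}$ up to a power of $m$, and no choice of the shifted eigenvalues or of their new positions does better.

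The lower bounds concern the SI and shifts built on the vectors $r$ and $s$ of~\eqref{Hmatrix}. They do not cover other iterations, or shifts in which each eigenvector is multiplied by an unrelated vector, for which the rank in~\eqref{SI} can grow with $m$. The exact power of $m$ in~\eqref{main} remains open. All results are in exact arithmetic, and we have not run numerical experiments. Since the vector $a$ of a fast shift has entries of both signs, its behavior under rounding errors needs a separate study.

\end{document}
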